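\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xc}{x^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Round}{\textsc{Round}}

\title{MFP: A Provably Fast Feasibility Pump via Shrinking Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

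\begin{document}
\maketitle

\begin{abstract}
The feasibility pump searches for a solution of a mixed-integer linear program by rounding and projecting in turn. Recent work makes both steps fast and proves a convergence rate for a single projection, but little is known about how many projections the pump needs. We bound this number for MFP, a pump that rounds at random and projects onto a tightened LP relaxation whose margins shrink over the run. With $n$ integer variables and $m$ inequalities, MFP finds a feasible point with high probability in at most $\log^*n+1$ projections, provided that it starts at $\ell_1$ depth $C\sqrt{n\log(2+m/n)}$ inside the inequalities. This depth is optimal up to the constant $C$. Without margins, the same loop can run forever with probability $1-e^{-\Omega(n)}$. For sparse instances we remove the dependence on the dimension: with $r$ nonzeros per row and $d$ per column, a local version of the pump succeeds from the optimal depth $C\sqrt{r\log(2+d/r)}$ after at most $\log^*r$ accepted projections. The main step shows that the dual solution of a rejected projection always identifies a connected set of variables whose rounding was improbable. The local projections can be solved inexactly by first-order methods, at a cost that involves no sharpness constant. The local pump also runs in polylogarithmically many distributed rounds.
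\end{abstract}

%======================================================================
\section{Introduction}
\label{sec:intro}

A mixed-integer linear program (MILP) minimizes a linear function over a set of the form
\begin{equation}\label{eq:milp}
\{x \;:\; Ax\le b,\;\; A_{\mathrm{eq}}x=b_{\mathrm{eq}},\;\; \ell\le x_I\le u,\;\; x_I\in\Z^n\},
\end{equation}
where $I$ is the set of the $n$ integer variables and $A$ has $m$ rows. Finding any point of~\eqref{eq:milp} is NP-hard, and solvers rely on primal heuristics for their first solution. A standard one is the feasibility pump (FP)~\cite{FGL}. It rounds a point of the linear programming (LP) relaxation, moves to the point of the relaxation nearest to the rounding in the $\ell_1$ distance, and repeats until this distance is zero.

First-order methods have made a pump iteration cheap on large instances~\cite{Scylla,cuOpt}. Most recently, Liu, Lu and Mazumder~\cite{PDFP} designed PDFP, a GPU projector based on the primal--dual hybrid gradient method (PDHG). They proved that it converges linearly, at a rate set by a sharpness constant that can be very conservative, and they batched the rounding step of FP~2.0~\cite{FP2}.

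Their theorems describe one projection and one rounding. The quantity that they set out to reduce, the time to a first feasible point, also depends on the number of pump iterations, which is much less understood. Dey et al.~\cite{DIMS} gave the first running-time bound for a variant of the pump. It applies to separable subset-sum instances and is exponential in the size of a block, and they leave the general case open.

Any polynomial bound needs a hypothesis. A natural one is that the relaxation is not thin, so that the pump can start well inside the inequalities. We ask how deep the start must be, how many projections are then needed, and how accurate they must be. We obtain the following answers.
\begin{enumerate}[nosep]
\item \textbf{MFP, a pump that stops after $\log^*n+1$ projections} (Sections~\ref{sec:mfp} and~\ref{sec:theory}). MFP rounds at random and tightens the right-hand side of each projection by a margin that shrinks over the run. It never fixes a variable, and any existing projector can be used. It succeeds from depth $C\sqrt{n\log(2+m/n)}$, which up to $C$ is the smallest depth that guarantees a feasible point (Theorem~\ref{thm:dense}). Under a condition on the column norms alone, $O(\log n)$ projections suffice however long the rows are (Theorem~\ref{thm:columns}). Both results allow general integers, continuous variables, and equations that the continuous variables can restore. The margins cannot be dropped (Proposition~\ref{prop:trap}).
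\item \textbf{A dimension-free depth for sparse instances} (Section~\ref{sec:local}). We measure the distance row by row, and we perturb the rounding on a set of variables read off the dual solution of the projection. With $r$ nonzeros per row and $d$ per column, this pump succeeds from depth $C\sqrt{r\log(2+d/r)}$ for all $m$ and $n$ (Theorem~\ref{thm:sparse}). This depth is again optimal.
\item \textbf{Inexact and distributed projections} (Section~\ref{sec:further}). Each local projection takes $r^{1/2+o(1)}\log(2m)$ matrix--vector products. The local pump also runs in polylogarithmically many rounds of the LOCAL model. In particular, it two-colors a graph of maximum degree $r$ so that every neighborhood is balanced to within $O(\sqrt r)$, where the local lemma gives $O(\sqrt{r\log r})$.
\end{enumerate}
These are worst-case theorems, and we report no experiments. Except in Theorem~\ref{thm:columns}, the constants are large. Rows that leave the integer variables no room, such as assignment equations, fall outside our hypotheses.

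We proceed as follows. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} collects notation and tools. Section~\ref{sec:mfp} defines MFP, and Section~\ref{sec:theory} bounds its number of projections. Section~\ref{sec:local} treats sparse instances, Section~\ref{sec:further} derives further guarantees, and Section~\ref{sec:conclusion} lists open questions.

%======================================================================
\section{Related work}
\label{sec:related}

In this section, we place our results among earlier work on the pump, on rounding interior points and on discrepancy, and we credit the ideas that our proofs borrow.

\paragraph{Theory of the pump.}
Gei{\ss}ler et al.~\cite{GMSS} analyze the pump as a penalty alternating direction method and prove convergence to partial minima, which need not be feasible. Dey et al.~\cite{DIMS} perturb a stalled pump on the support of a certificate of infeasibility. We keep their idea of letting a certificate choose the variables. Our certificate shows that the rounding is far from the relaxation, and we perturb only one piece of it. Interior points have been used to guide the rounding step, without iteration bounds~\cite{BaenaCastro,Boland}.

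\paragraph{Rounding interior points.}
Nearest rounding succeeds from depth $r/2$, which is the basis of inner parallel sets~\cite{NSS}. One randomized rounding succeeds from depth $O(\sqrt{r\log m})$~\cite{RT}, and resampling violated rows succeeds from depth $O(\sqrt{r\log(rd)})$~\cite{MT}. Distributed splitting algorithms based on the local lemma carry the same logarithm~\cite{FGHMN}. Chandrasekaran and Vempala~\cite{CV} relate the inradius of a random polytope to integer feasibility through discrepancy.

\paragraph{Discrepancy.}
The depth in Theorem~\ref{thm:dense} is Spencer's bound~\cite{Spencer}, which several purpose-built algorithms attain~\cite{Bansal,LM,JSS,AT}. Closest to the pump are those of Rothvoss~\cite{Rothvoss} and of Eldan and Singh~\cite{ES}. Each of their convex programs fixes a constant fraction of the variables, so they solve $O(\log n)$ programs, or $O(\log\log n)$ if one finishes by randomized rounding. Guo, Fang and Lu~\cite{GFL1,GFL2} recently proved the Koml\'os and Beck--Fiala conjectures and gave a polynomial-time algorithm based on a global spectral potential. Their theorem yields a feasible point under the hypothesis of Theorem~\ref{thm:columns} without its logarithm. Our contribution is not the existence of feasible points. It is that rounding and projecting finds them, in very few iterations and by local computation.

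\paragraph{Techniques.}
Smirnov and Vershynin~\cite{SV1,SV2} keep a random walk inside a convex body by discarding a few steps, and they show that random sets are close to sets of low discrepancy. Lemma~\ref{lem:columns} adapts their walk to biased roundings. Lemma~\ref{lem:rows} uses a Brownian walk in the spirit of Lovett and Meka~\cite{LM}, damped by a barrier Hessian as in the Dikin walk~\cite{KN}. Neither walk is run by our algorithms. The sampling in Proposition~\ref{prop:localize} is related to Maurey's empirical method~\cite{Pisier} and to Sapozhenko's approximation of connected sets~\cite{Sapozhenko}.

%======================================================================
\section{Background}
\label{sec:background}

In this section, we introduce our notation, the rounding step and the probabilistic results that we use.

\paragraph{Notation.}
The bounds $\ell,u$ in~\eqref{eq:milp} are integral or infinite, and bounds on continuous variables are included among the rows $a_i^\top$ of $A$. The distance of the pump is $\Delta(x,\xt):=\norm{x_I-\xt}_1$. Inequalities between vectors hold componentwise, and logarithms are natural. We set $T_0:=1$, $T_k:=e^{T_{k-1}}$ and $\log^*r:=\min\{k:T_k\ge r\}$.

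\paragraph{Randomized rounding.}
Let $f_j$ be the fractional part of $x_j$. The rounding $\xt=\Round(x)$ sets each integer variable independently to $\lceil x_j\rceil$ with probability $f_j$, and to $\lfloor x_j\rfloor$ otherwise. It is a vertex of the \emph{cell} $\prod_{j\in I}[\lfloor x_j\rfloor,\lceil x_j\rceil]$ of $x$. With $\var(x_j):=f_j(1-f_j)$, we have
\begin{equation}\label{eq:var}
\E|\xt_j-x_j|=2\var(x_j),\qquad \var(x_j)\le|x_j-k|\quad\text{for every }k\in\Z.
\end{equation}
So a projection that stays close to its target leaves little variance for the next rounding.

\paragraph{Concentration.}
Suppose that a function $g$ of independent variables changes by at most $w_j$ when its $j$-th argument changes. McDiarmid's inequality~\cite{McDiarmid} states that $\Pr[g>\E g+t]\le\exp(-2t^2/\norm{w}_2^2)$. If $\norm{a}_\infty\le1$ and $\sum_{j:a_j\ne0}\var(x_j)\le V$, Bernstein's inequality gives
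\begin{equation}\label{eq:bernstein}
\Pr[a^\top(\xt-x_I)>M]\le\exp\big(-M^2/(2(V+M))\big).
\end{equation}

\begin{theorem}[resampling~\cite{MT,HSS}]\label{thm:mt}
Consider a finite family of events determined by independent variables, and let $\Gamma(E)$ be the set of members, other than $E$, that share a variable with an event $E$. Suppose that numbers $\chi_E\in(0,1)$ satisfy $\Pr[E]\le\frac12\chi_E\prod_{E'\in\Gamma(E)}(1-\chi_{E'})$ for every member $E$, and let $\Sigma:=\sum_E\chi_E/(1-\chi_E)$. Draw all variables, and while some member holds, choose one by any rule and redraw its variables.
\begin{enumerate}[nosep,label=(\roman*)]
\item The expected number of redraws is at most $\Sigma$.
\item At the end, any other event $E$ holds with probability at most $\Pr[E]\prod_{E'\in\Gamma(E)}(1-\chi_{E'})^{-1}$.
\item If each phase redraws a maximal variable-disjoint set of members that hold, then $k$ or more phases occur with probability at most $2^{-k}\Sigma$.
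\end{enumerate}
\end{theorem}

%======================================================================
\section{MFP: a pump with shrinking margins}
\label{sec:mfp}

In this section, we define MFP and the depth of its starting point (Section~\ref{sec:mfp-alg}), and we show that a deep start does not help without margins (Section~\ref{sec:mfp-trap}).

\subsection{The depth and the algorithm}
\label{sec:mfp-alg}

A \emph{center} is a point $\xc$ of the LP relaxation whose slack $s:=b-A\xc$ is positive. For $p\in\{2,\infty\}$, its \emph{depth} $\rho_p$ is given by
\begin{equation}\label{eq:depth}
\frac1{\rho_p}:=\max_{j\in I}\ \min\big\{\norm{\operatorname{diag}(s)^{-1}Ag}_p\;:\;A_{\mathrm{eq}}g=0,\ g_I=e_j\big\},
\end{equation}
with $\rho_p=0$ if one of these sets is empty. Thus $1/\rho_p$ measures the share of the slack that is used when one integer variable moves by one unit and the continuous variables adjust. The depth does not change when rows are rescaled, and the center may lie on the bounds $\ell,u$.

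For a pure-integer instance without equations, $\rho_\infty=\min_is_i/\norm{a_i}_\infty$ is the radius of the largest $\ell_1$ ball around $\xc$ that satisfies $Ax\le b$, and one LP finds the deepest center. In that case, $1/\rho_2^2$ is the largest diagonal entry of the Hessian of the logarithmic barrier of the rows.

MFP (Algorithm~\ref{alg:mfp}) projects onto the tightened relaxations
\[
\Omega(\gamma):=\{x:\ Ax\le b-\gamma s,\ A_{\mathrm{eq}}x=b_{\mathrm{eq}},\ \ell\le x_I\le u\},\qquad 0\le\gamma\le1.
\]
Each of them contains $\xc$, and $\Omega(0)$ is the LP relaxation. Only the target and the right-hand side change between projections, so a projector such as PDFP can keep its matrix on the GPU.

\begin{algorithm}[ht]
\caption{MFP: the feasibility pump with margins.}
\label{alg:mfp}
\begin{algorithmic}[1]
\Require center $\xc$; margins $1=\gamma_0\ge\gamma_1\ge\dots\ge0$
\State $x^0\gets\xc$
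\For{$k=1,2,\dots$}
  \State $\xt^k\gets\Round(x^{k-1})$
  \State $x^k\gets$ any minimizer of $\Delta(\cdot,\xt^k)$ over $\Omega(\gamma_k)$
  \If{$\Delta(x^k,\xt^k)=0$} \Return $x^k$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Why the margins are needed}
\label{sec:mfp-trap}

A projection onto the relaxation itself repairs a violated row by just enough to reach the boundary, where there may be no integer point nearby.

\begin{proposition}[no margins]\label{prop:trap}
For every $C>0$ there is $c>0$ such that the following holds for all large odd $n$. There is a binary instance with $n-1$ rows and a center of depth $\rho_\infty=C\sqrt n$ on which Algorithm~\ref{alg:mfp} with $\gamma_1=\gamma_2=\dots=0$ runs forever with probability at least $1-e^{-cn}$.
\end{proposition}
\begin{proof}
Write $n=2N+1$, and let the variables be $\alpha\in\{0,1\}$ and $v,y\in\{0,1\}^N$. Take $h_1,\dots,h_N\in\{\pm1\}^N$ and a vector $w\in[2,3]^N$ with distinct entries. The $2N$ rows express
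\[
8\,|\alpha-\tfrac12|\le G(v,y):=8C\sqrt n+w^\top y+\min_i h_i^\top(v-\tfrac12\one).
\]
The center $(\frac12,\frac12\one,0)$ has depth $C\sqrt n$, and a binary point is feasible if and only if $G\ge4$. If the $h_i$ are independent and uniform, then for each binary $v$ the central limit theorem and independence give $\Pr[G(v,0)\ge4]\le e^{-cn}$. We can therefore fix the $h_i$ so that the first rounding is infeasible with probability at least $1-e^{-cn}$.

Consider the projection of a binary point with $G<4$. It must raise $G-8|\alpha-\frac12|$ to zero. Per unit of distance, moving $\alpha$ toward $\frac12$ gains $8$, raising $y_l$ gains $w_l$, and moving $v$ gains at most $1$. Also $G(v,\one)>0$. So the projection is unique: it keeps $v$, moves $\alpha$ first, and then raises the $y_l$ in order of decreasing $w_l$. If $G\ge0$, it does not change $y$, and the next rounding has the same $G$. If $G<0$, it reaches $G=0$ with at most one fractional $y_l$, and the next rounding has $G\le3$. Hence every later rounding is infeasible.
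\end{proof}

%======================================================================
\section{Convergence of MFP}
\label{sec:theory}

In this section, we bound the number of projections of MFP. A projection is at least as close to its target as any other admissible point. It is therefore enough to construct, jointly with the rounding, an admissible point near it. We give two such couplings (Lemmas~\ref{lem:rows} and~\ref{lem:columns}).

Both are applied as follows. Let $g^j$ attain the minimum in~\eqref{eq:depth}, and let $B$ be the $m\times n$ matrix with columns $\operatorname{diag}(s)^{-1}Ag^j$. For every $z$ in the cell of $x^{k-1}$,
\begin{equation}\label{eq:lift}
B(z-x_I^{k-1})\le(\gamma_{k-1}-\gamma_k)\one\quad\Longrightarrow\quad\Delta(x^k,\xt^k)\le\norm{z-\xt^k}_1,
\end{equation}
because $x^{k-1}+\sum_j(z_j-x^{k-1}_j)g^j$ then lies in $\Omega(\gamma_k)$ and equals $z$ on $I$.

\subsection{The optimal depth}

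\begin{lemma}[coupling by rows]\label{lem:rows}
Let $P\in[-1,1]^{m\times n}$ have at most $d$ nonzeros per column, let $x\in\R^n$ satisfy $\sum_{j:P_{ij}\neq0}\var(x_j)\le V$ for all $i$, and let $M>0$. Then $\xt=\Round(x)$ can be coupled with a random point $z$ in the cell of $x$ such that $P(z-x)\le M\one$ almost surely and
\[
\E|z_j-\xt_j|\le\psi(V,M):=\frac{11\sqrt d}{M}\exp\Big(-\frac{M^2}{128(V+M)}\Big)\qquad\text{for every }j.
\]
\end{lemma}
\begin{proof}
Translate so that $x\in[0,1]^n$. Let $W$ be a standard Brownian motion in $\R^n$, and let $X_j$ be $x_j+W_j$ stopped at the time $\tau_j$ when it reaches $\{0,1\}$. Then $\xt_j:=X_j(\tau_j)$ defines a randomized rounding. For $0\le\theta<\pi$, the exit time satisfies
\[
\E e^{\theta^2\tau_j/2}=\frac{\cos(\theta(x_j-\frac12))}{\cos(\theta/2)}=1+\frac{2\sin(\theta x_j/2)\sin(\theta(1-x_j)/2)}{\cos(\theta/2)}.
\]
For $\theta\le1$ this is at most $1+\theta^2\var(x_j)$, and $\theta=2$ gives $\Pr[\tau_j>t]\le2e^{-2t}$.

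\emph{Step 1: a damped copy of $X$.} We define a process $Z$ with $Z(0)=x$. Coordinate $j$ is \emph{live} until the first time $\zeta_j$ at which $X_j$ or $Z_j$ lies in $\{0,1\}$. Row $P_i^\top$ has slack $\sigma_i:=M-P_i^\top(Z-x)$, and it is \emph{alert} from the first time that $\sigma_i=M/2$. With $D$ the diagonal indicator matrix of the live coordinates, let
\[
dZ=(\mathrm{Id}+H)^{-1}D\,dW,\qquad H:=\sum_{i\text{ alert}}\frac{10}{\sigma_i^2}\,DP_iP_i^\top D.
\]
Since $H=DHD$, only live coordinates move. The live and alert sets change at most $m+n$ times. In between, the coefficient is bounded, and it is smooth in $Z$ while the slacks are positive. The quadratic variation of $\sigma_i$ grows at the rate
\[
q_i=\norm{(\mathrm{Id}+H)^{-1}DP_i}_2^2\le P_i^\top D(\mathrm{Id}+H)^{-1}DP_i.
\]
Hence $q_i\le\norm{DP_i}_2^2$ for every row. For an alert row, keeping only its own term of $H$ gives $q_i\le\sigma_i^2/10$. So $\log\sigma_i$ has bounded drift and diffusion coefficients, no slack reaches zero in finite time, and $Z$ is defined for all times. The point $z$ with $z_j:=Z_j(\zeta_j)$ lies in the cell of $x$ and satisfies $P(z-x)\le M\one$.

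\emph{Step 2: few rows become alert.} Let $Y$ be the martingale $M-\sigma_i$, stopped when row $i$ becomes alert. Then $\langle Y\rangle_\infty\le\sum_{j:P_{ij}\ne0}\tau_j$, a sum of independent variables. For $\theta\le1$, the Cauchy--Schwarz inequality and the exponential supermartingale give
\[
\E e^{\theta Y_\infty/2}\le\big(\E e^{\theta Y_\infty-\theta^2\langle Y\rangle_\infty/2}\big)^{1/2}\big(\E e^{\theta^2\langle Y\rangle_\infty/2}\big)^{1/2}\le e^{\theta^2V/2}.
\]
Taking $\theta=M/(4(V+M))$, we see that row $i$ becomes alert with probability at most $p:=\exp(-M^2/(32(V+M)))$. From then on, It\^o's formula gives $\sigma_i^{-4}$ the drift $10\sigma_i^{-6}q_i\le\sigma_i^{-4}$, so $e^{-t}\sigma_i^{-4}$ is a supermartingale. Therefore
\[
\E\big[\sigma_i(t)^{-4};\ i\text{ is alert at time }t\big]\le16\,e^t\,p/M^4.
\]

\emph{Step 3: the two processes stay close.} While $j$ is live, the quadratic variation of $X_j-Z_j$ grows at the rate $e_j^\top H^2(\mathrm{Id}+H)^{-2}e_j\le H_{jj}$. At most $d$ rows contribute to $H_{jj}$, each at most $10/\sigma_i^2$. Since $\zeta_j\le\tau_j$, the Cauchy--Schwarz inequality gives
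\[
\E\big(X_j(\zeta_j)-z_j\big)^2\le10d\int_0^\infty\big(2e^{-2t}\big)^{1/2}\big(16e^tp/M^4\big)^{1/2}dt\le\frac{121\,d\sqrt p}{M^2}.
\]
At time $\zeta_j$, either $\xt_j=X_j(\zeta_j)$, or $z_j\in\{0,1\}$. In the second case, given the past, $\xt_j-z_j$ has a fixed sign and has mean $X_j(\zeta_j)-z_j$. Thus $\E|\xt_j-z_j|=\E|X_j(\zeta_j)-z_j|\le11\sqrt d\,p^{1/4}/M$.
\end{proof}

The distance that a projection leaves is exponentially small in $M^2/V$, and by~\eqref{eq:var} it bounds the next $V$. The variance therefore decays like the inverse of a tower. We fix one schedule for this section and the next. Given $r$ and $d$, let
\begin{equation}\label{eq:schedule}
\rho:=C\sqrt{r\log(2+d/r)},\quad M_k:=\frac{2^{-k}\rho}{4000},\quad \eps_k:=\max\Big\{\frac1{4^kT_k},\,r^{-1/8}\Big\},\quad V_k:=4000\,\eps_kr,
\end{equation}
and let $K\le\log^*r$ be the first $k$ with $4^kT_k\ge r^{1/8}$. From now on, $r_0$ is a sufficiently large absolute constant. The constant $C$ is chosen after it, and is so large that $\rho\ge2r$ whenever $r<r_0$.

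\begin{lemma}\label{lem:schedule}
If $r\ge r_0$ and $d\le r^2$, then $\psi(V_{k-1},M_k)\le\eps_k$ for $1\le k\le K$. Moreover, the bound~\eqref{eq:bernstein} with $V=V_K$ and $M=M_{K+1}$ is at most $\exp(-r^{1/9})$.
\end{lemma}
\begin{proof}
Write $L=\log(2+d/r)$, so that $\log2\le L\le\log(2+r)$, and write $c=C/4000$. For $k\le K$ we have $4^{k-1}T_{k-1}<r^{1/8}$, and hence
\[
\frac{M_k^2}{V_{k-1}}=\frac{c^2LT_{k-1}}{16000},\qquad M_k\ge\frac{c\sqrt{r/L}}{2r^{1/8}}\,LT_{k-1}\ge cLT_{k-1}.
\]
For large $c$, the exponent in $\psi$ is thus at most $-10LT_{k-1}$, and $11\sqrt d/M_k\le2^ke^{L/2}$. Since $T_{k-1}\ge k$, we get $\psi(V_{k-1},M_k)\le2^ke^{-6T_{k-1}}\le4^{-k}/T_k$. The second claim follows from $V_K=4000r^{7/8}$ and $M_{K+1}\ge r^{1/2-o(1)}$.
\end{proof}

\begin{theorem}[$\log^*n+1$ projections]\label{thm:dense}
If $\rho_\infty\ge C\sqrt{n\log(2+m/n)}$, then with probability at least $1-1/n$, Algorithm~\ref{alg:mfp} with $\gamma_k=2^{-k}$ returns a point of~\eqref{eq:milp} after at most $\log^*n+1$ projections.
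\end{theorem}
\begin{proof}
Use~\eqref{eq:schedule} with $r=n$ and $d=m$. The matrix $P:=\rho B$ has entries in $[-1,1]$, and the hypothesis of~\eqref{eq:lift} reads $P(z-x_I^{k-1})\le2^{-k}\rho\one$. If $n<r_0$, it holds for $k=1$ and $z=\xt^1$. If $m>n^2$, McDiarmid's inequality shows that it fails for this choice with probability at most $m\exp(-\rho^2/(2n))\le1/n$. In these two cases one projection suffices.

Otherwise, Lemma~\ref{lem:schedule} applies. Suppose that $\sum_{j\in I}\var(x_j^{k-1})\le V_{k-1}$ for some $k\le K$, as is true for $k=1$. By Lemma~\ref{lem:rows} and~\eqref{eq:lift}, the conditional mean of $\Delta(x^k,\xt^k)$ is at most $\eps_kn$. This distance changes by at most $1$ when one coordinate of the rounding changes, so it exceeds $2\eps_kn$ with probability at most $\exp(-2n^{3/4})$. If it does not, then $\sum_{j\in I}\var(x_j^k)\le V_k$ by~\eqref{eq:var}. In iteration $K+1$, the point $z=\xt^{K+1}$ then satisfies the hypothesis of~\eqref{eq:lift} except with probability $m\exp(-n^{1/9})$, and the algorithm returns. The failure probabilities add up to at most $1/n$.
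\end{proof}

The depth cannot be lowered by more than a constant factor. Spencer's bound is tight~\cite[Chap.~4]{Matousek}: for $n\le m\le2^{n/2}$ there is a matrix $P\in\{0,1\}^{m\times n}$ with $\norm{P(x-\frac12\one)}_\infty>c\sqrt{n\log(2+m/n)}$ for all binary $x$, where $c>0$ is an absolute constant. The $2m$ rows that require the opposite form an infeasible instance whose center $\frac12\one$ has at least this depth.

\subsection{Rows of any length}

The second coupling uses only the norms of the columns.

\begin{lemma}[coupling by columns]\label{lem:columns}
Let the columns of $P\in\R^{m\times n}$ have Euclidean norm at most $\kappa$, and let $M>0$. Then $\xt=\Round(x)$ can be coupled with a random point $z$ in the cell of $x$ such that $\norm{P(z-x)}_\infty\le M$ and $\E\norm{z-\xt}_1\le(2\pi\kappa/M)\,\E\norm{x-\xt}_1$.
\end{lemma}
\begin{proof}
Translate so that $x\in[0,1]^n$. The density $f(y)=\prod_i\frac2M\cos^2(\pi y_i/M)$ on $[-M/2,M/2]^m$ is log-concave, so the set $\mathcal H=\{(y,h):0<h<f(y)\}$ has convex horizontal sections. Draw $(Y,h)$ uniformly from $\mathcal H$, and process the columns in turn. For column $j$, which we call $v$, draw $U$ uniformly from $[0,1)$ and let $\xt_j=1$ exactly when $U<x_j$. If both $(Y-Uv,h)$ and $(Y+(1-U)v,h)$ lie in $\mathcal H$, \emph{accept}: set $z_j=\xt_j$ and add $(\xt_j-x_j)v$ to $Y$. Otherwise set $z_j=x_j$.

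In the coordinates $(Y-Uv,h,U)$, the accepting set is a product with $[0,1)$, and the update replaces $U$ by $U-x_j$ modulo $1$. This preserves Lebesgue measure, so $(Y,h)$ stays uniform on $\mathcal H$. The vector $P(z-x)$ is the total change of $Y$, which gives the first claim.

By convexity, a rejection requires that $(Y+v,h)$ or $(Y-v,h)$ lies outside $\mathcal H$. This event is independent of $U$, and its probability is at most
\[
\int|f(y+v)-f(y)|\,dy\le\int|v^\top\nabla f|\le\Big(\int(v^\top\nabla\log f)^2f\Big)^{1/2}=\frac{2\pi\norm{v}_2}{M}.
\]
The last equality holds because, under $f$, the coordinates of $\nabla\log f$ are independent with mean $0$ and variance $4\pi^2/M^2$. Hence $\E|z_j-\xt_j|\le(2\pi\kappa/M)\,\E|x_j-\xt_j|$.
\end{proof}

\begin{theorem}[column condition]\label{thm:columns}
Let $J\ge1$ be an integer with $\rho_2\ge26J$. With probability at least $1-n2^{-J}$, Algorithm~\ref{alg:mfp} with $\gamma_k=\max\{1-k/J,0\}$ returns a point of~\eqref{eq:milp} after at most $J$ projections.
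\end{theorem}
\begin{proof}
We may let the loop run for $J$ iterations, since an integral $x_I^k$ never changes again. Let $\delta_k:=\E\Delta(x^{k-1},\xt^k)$, so that $\delta_1\le n/2$. Lemma~\ref{lem:columns} with $P=B$ and $M=1/J$, together with~\eqref{eq:lift}, gives $\E\Delta(x^k,\xt^k)\le\delta_k/4$. By~\eqref{eq:var}, $\delta_{k+1}\le\delta_k/2$. So $\Delta(x^{J-1},\xt^J)\le1$ except with probability $n2^{-J}$. In that case $z=\xt^J$ satisfies the hypothesis of~\eqref{eq:lift}, because the entries of $B$ are at most $1/J$ in absolute value.
\end{proof}

For example, consider a pure-integer instance without equations, with coefficients in $[-1,1]$ and $d$ nonzeros per column. A slack of order $\sqrt d\log n$ suffices, although a single rounding can move a row by order $\sqrt n$.

%======================================================================
\section{Local projections and certificate-guided perturbation}
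\label{sec:local}

In this section, we replace $n$ and $m$ in the depth of Theorem~\ref{thm:dense} by the row and column sparsity. Two difficulties arise. The projection must now be close to its target within every row, and not only in total. Moreover, on a large instance some part of the rounding is likely to be unlucky, so the pump must locate that part and round it again. Section~\ref{sec:local-alg} states the algorithm, Section~\ref{sec:tests} defines the unlucky events, and Section~\ref{sec:localize} shows that every rejected projection exposes one of them.

\begin{assumption}\label{ass:sparse}
(i) All variables are binary, and there are no equations. (ii) Each row has $\norm{a_i}_\infty=1$ and a support $S_i$ of size at most $r\le n$, and each column lies in at most $d$ supports. (iii) A point $\xc\in[0,1]^n$ satisfies $A\xc\le b-\rho\one$, where $\rho=C\sqrt{r\log(2+d/r)}$.
\end{assumption}
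Any instance without equations reduces to (i): hold the continuous variables at $\xc$ and restrict the integer variables to the cell of $\xc$. If $r<r_0$ or $d>r^2$, no projection is needed and we set $K:=0$. Until Theorem~\ref{thm:sparse}, we assume that $r\ge r_0$ and $d\le r^2$.

\subsection{The local pump}
\label{sec:local-alg}

Stage $k$ starts from a point $x\in[0,1]^n$ with
\begin{equation}\label{eq:invariant}
Ax\le b-2^{-(k-1)}\rho\one,\qquad\sum_{j\in S_i}\var(x_j)\le V_{k-1}\quad\text{for all }i.
\end{equation}
Write $M=M_k$ and $\eps=\eps_k$. For a target $\xt$, let $\Delta_i(z):=\sum_{j\in S_i}|z_j-\xt_j|$. The \emph{local projection} is
\begin{equation}\label{eq:localproj}
\min_{z\in[0,1]^n}F(z),\qquad F:=\max_iF_i,\qquad F_i(z):=\max\Big\{\frac{a_i^\top(z-x)}{2000M},\ \frac{\Delta_i(z)}{2000\,\eps r}\Big\}.
\end{equation}
We \emph{accept} $z$ if $F(z)\le2$. By~\eqref{eq:var} and~\eqref{eq:schedule}, an accepted point satisfies~\eqref{eq:invariant} for stage $k+1$.

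On the cube, $F$ is a maximum of $2m$ affine functions. For a vector $\lambda$ indexed by the rows, write $\lambda(j):=\sum_{i:j\in S_i}\lambda_i$. The dual of~\eqref{eq:localproj} maximizes $\sum_j\varphi_j(\lambda(j))$ over all $y,\lambda\ge0$ with $2000(M\norm{y}_1+\eps r\norm{\lambda}_1)=1$, where
\[
\varphi_j(\omega):=\min_{z_j\in[0,1]}\big\{(A^\top y)_j(z_j-x_j)+\omega\,|z_j-\xt_j|\big\}.
\]
Each $\varphi_j$ is nondecreasing and $1$-Lipschitz, and $\varphi_j(0)\le0$. We solve~\eqref{eq:localproj} only to a duality gap of $1$. If the primal point is rejected, the dual point is then a \emph{certificate}:
\begin{equation}\label{eq:cert}
\sum_j\varphi_j(\lambda(j))>2000\big(M\norm{y}_1+\eps r\norm{\lambda}_1\big).
\end{equation}
Algorithm~\ref{alg:local} uses the certificate to decide which variables to round again.

\begin{algorithm}[ht]
\caption{The local pump.}
\label{alg:local}
\begin{algorithmic}[1]
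\State $x\gets\xc$
\For{$k=1,\dots,K$}
  \State $\xt\gets\Round(x)$
  \Repeat
    \State solve~\eqref{eq:localproj} to a duality gap of $1$, obtaining $z$ and $(y,\lambda)$
    \If{$F(z)>2$} \Comment{the perturbation}
      \State extract a failed test $t$ from $(y,\lambda)$ by Proposition~\ref{prop:localize}
      \State round $x_j$ afresh to obtain $\xt_j$, for each $j\in R_t$
    \EndIf
  \Until{$F(z)\le2$}
  \State $x\gets z$
\EndFor
\State $\xt\gets\Round(x)$
\While{$\xt$ violates some row $i$} round $x_j$ afresh for each $j\in S_i$ \EndWhile
\State \Return $\xt$
\end{algorithmic}
\end{algorithm}

\subsection{Tests}
\label{sec:tests}

Call two rows \emph{adjacent} if their supports meet. This \emph{row graph} has degree less than $r^3$. A set of rows is \emph{linked} if it is connected when rows at distance at most $2$ are joined. Let $Q:=r^{1/8}$, so that $\eps\ge1/Q$.

A \emph{test} is a pair $t=(p,q)$ of nonnegative integer vectors indexed by the rows, whose joint support is nonempty and linked. Its size, columns and weights are
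\[
N_t:=\norm{p}_1+\norm{q}_1,\qquad R_t:=\{j:\ p(j)\ge Q>q(j)\},\qquad w_j:=\min\{p(j),Q^2\}\quad(j\in R_t).
\]
Its value is that of a weighted projection in which only these columns move:
\[
\delta_t(\xt):=\min\Big\{\sum_{j\in R_t}w_j|z_j-\xt_j|\;:\;z\in[0,1]^n,\ z_j=x_j\text{ for }j\notin R_t,\ A(z-x)\le M\one\Big\}.
\]
The test \emph{fails} if $\delta_t(\xt)>2\eps rN_t$. This event depends only on the coordinates of $\xt$ in $R_t$. We discard the tests that can never fail. Since $\delta_t\le Q^2|R_t|$, finitely many remain, and each has $R_t\neq\emptyset$.

\begin{lemma}[tests rarely fail]\label{lem:tests}
Let $x$ satisfy~\eqref{eq:invariant} and let $\xt=\Round(x)$. A test of size $N$ fails with probability at most $e^{-2\sqrt rN}$, and each column belongs to $R_t$ for at most $r^{9N}$ tests of size $N$. The failure events satisfy the hypothesis of Theorem~\ref{thm:mt} with $\chi_t:=e^{-\sqrt rN_t}$. Moreover, $\prod_{t'\in\Gamma(t)}(1-\chi_{t'})\ge e^{-N_t}$ and $\Sigma\le4nr^9e^{-\sqrt r}$.
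\end{lemma}
\begin{proof}
We have $\norm{w}_1\le rN$ and $\norm{w}_2^2\le Q^2rN$. Lemma~\ref{lem:rows}, applied to the columns $R_t$ of $A$, and Lemma~\ref{lem:schedule} give $\E\delta_t\le\eps\norm{w}_1\le\eps rN$. Changing $\xt_j$ changes $\delta_t$ by at most $w_j$. By McDiarmid's inequality, the test fails with probability at most $\exp(-2\eps^2rN/Q^2)\le e^{-2\sqrt rN}$.

If $j\in R_t$, the support of $t$ contains one of the at most $r^2$ rows of column $j$. A graph of degree at most $r^6$ has at most $(er^6)^h$ connected sets of $h$ vertices through a given vertex. A support of $h\le N$ rows carries at most $\binom{N+2h-1}{N}\le8^N$ tests of size $N$. The count is thus at most $r^2N(8er^6)^N\le r^{9N}$.

It follows that $\sum_{t:j\in R_t}\chi_t\le2r^9e^{-\sqrt r}$ for each $j$, which bounds $\Sigma$. Since $|R_t|\le rN_t$, the product is at least $\exp(-4r^{10}e^{-\sqrt r}N_t)\ge e^{-N_t}$. Finally, $e^{-2\sqrt rN_t}\le\frac12\chi_te^{-N_t}$.
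\end{proof}

\subsection{Every certificate contains a failed test}
\label{sec:localize}

A certificate may involve all rows, with multipliers of widely different magnitudes. We cut it into tests so that each row meets only a bounded number of them. This keeps the loss in the margin to a constant factor.

\begin{proposition}[localization]\label{prop:localize}
If $(y,\lambda)$ satisfies~\eqref{eq:cert}, then some test fails at $\xt$. A failed test can be found in expected polynomial time, without solving any further LP.
\end{proposition}
\begin{proof}
\emph{Step 1: smoothing.} With distances taken in the row graph, let
\[
\bar\lambda_i:=\max_h\lambda_h\,r^{-4\operatorname{dist}(i,h)},\qquad \omega_j:=\bar\lambda(j).
\]
Then $\bar\lambda\ge\lambda$, and the values of $\bar\lambda$ on adjacent rows differ by a factor of at most $r^4=Q^{32}$. At most $r^{3l}$ rows lie at distance $l$ from a given row, so $\norm{\bar\lambda}_1\le2\norm{\lambda}_1$.

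\emph{Step 2: sampling at every scale.} Draw independent uniform $U_i\in[0,1)$, and for $\nu\in\Z$ let
\[
c^\nu_i:=\begin{cases}\lfloor\bar\lambda_iQ^{-\nu}+U_i\rfloor&\text{if }\bar\lambda_i\ge Q^{\nu-16},\\0&\text{otherwise,}\end{cases}
\qquad R^\nu:=\{j:\ c^\nu(j)\ge Q>c^{\nu+1}(j)\}.
\]
Since $c^\nu$ is nonincreasing in $\nu$, the \emph{layers} $R^\nu$ partition $\{j:\omega_j>0\}$. Set $\hat\omega_j:=Q^\nu\min\{c^\nu(j),Q^2\}$ for $j\in R^\nu$, and $\hat\omega_j:=0$ if $\omega_j=0$. We claim that
\begin{equation}\label{eq:majorant}
\Pr[2\hat\omega_j<\omega_j]\le8/Q\le8\eps.
\end{equation}
Let $\omega_j>0$, and choose $\nu$ with $\mu:=\omega_jQ^{-\nu}\in[2Q,2Q^2)$. The rows of column $j$ below the threshold contribute at most $dQ^{-16}\le1$ to $\mu$. So $c^\nu(j)$ has mean at least $\mu-1$ and variance at most $\mu$. By Chebyshev's inequality, $c^\nu(j)\ge\mu/2\ge Q$ except with probability $16/\mu\le8/Q$. In that case $j\in R^{\nu'}$ for some $\nu'\ge\nu$. If $\nu'=\nu$, then $\hat\omega_j\ge Q^\nu\mu/2=\omega_j/2$. If $\nu'>\nu$, then $\hat\omega_j\ge Q^{\nu+2}>\omega_j/2$. This proves~\eqref{eq:majorant}.

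Next, \emph{each row meets at most $51$ layers}. Indeed, let $j\in S_i\cap R^\nu$. Some row of column $j$ has $\bar\lambda\ge Q^{\nu-16}$, so $\bar\lambda_i\ge Q^{\nu-48}$ by Step~1. Also $\bar\lambda_i<Q^{\nu+3}$, since otherwise $c_i^{\nu+1}\ge Q$. This leaves $51$ values of $\nu$.

\emph{Step 3: from layers to tests.} Let $p^\nu$ and $q^\nu$ be $c^\nu$ and $c^{\nu+1}$ with the rows satisfying $\bar\lambda_i\ge Q^{\nu+35}$ set to zero. Then
\[
R^\nu=\{j:\ p^\nu(j)\ge Q>q^\nu(j)\},\qquad\text{and}\qquad p^\nu(j)=c^\nu(j)\ \text{ for }j\in R^\nu.
\]
This is clear for a column none of whose rows was set to zero. For any other column $j$, all its rows have $\bar\lambda_i\ge Q^{\nu+3}$ and hence $c_i^{\nu+1}\ge Q$. So $j\notin R^\nu$, and either $p^\nu(j)=0$ or $q^\nu(j)\ge Q$.

Split the joint support of $(p^\nu,q^\nu)$ into maximal linked sets. The restriction of the pair to each of them is a test $t$, of level $\nu(t):=\nu$. The rows of a column are pairwise adjacent, so the sets $R_t$ of level $\nu$ partition $R^\nu$, and their weights are $w_j=Q^{-\nu}\hat\omega_j$. No row meets two of these sets, since the two supports would then be within distance $2$. Hence each row meets at most $51$ of the sets $R_t$ over all levels.

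Row $i$ can lie in the support of level $\nu$ only if $Q^{\nu-16}\le\bar\lambda_i<Q^{\nu+35}$, which again leaves $51$ levels. At each of them $Q^\nu\,\E(p_i^\nu+q_i^\nu)\le2\bar\lambda_i$. Therefore
\begin{equation}\label{eq:size}
\E\sum_tQ^{\nu(t)}N_t\le204\norm{\lambda}_1.
\end{equation}

\emph{Step 4: splitting the dual bound.} For each of these tests, let
\[
\Lambda_t:=\sum_{j\in R_t}\varphi_j(2\hat\omega_j)-M\sum_{i:S_i\cap R_t\ne\emptyset}y_i.
\]
Inserting a minimizer of $\delta_t$ into the definition of $\varphi_j$ gives $\Lambda_t\le2Q^{\nu(t)}\delta_t(\xt)$. So any $t$ with $\Lambda_t>4Q^{\nu(t)}\eps rN_t$ fails, and we return such a test if there is one. If there is none, the properties of $\varphi_j$ give
\[
\sum_j\varphi_j(\lambda(j))\le\sum_j\varphi_j(2\hat\omega_j)+\sum_j(\omega_j-2\hat\omega_j)_+\le51M\norm{y}_1+\Xi,
\]
where $\Xi:=4\eps r\sum_tQ^{\nu(t)}N_t+\sum_j(\omega_j-2\hat\omega_j)_+$. By~\eqref{eq:cert}, this forces $\Xi>2000\eps r\norm{\lambda}_1$. On the other hand, \eqref{eq:majorant}, \eqref{eq:size} and $\sum_j\omega_j\le2r\norm{\lambda}_1$ give $\E\Xi\le832\eps r\norm{\lambda}_1$. By Markov's inequality, a draw of $U$ returns a failed test with probability at least $\frac12$. We repeat the draw until it does. All the quantities involved are explicit.
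\end{proof}

\begin{theorem}[dimension-free depth]\label{thm:sparse}
Under Assumption~\ref{ass:sparse}, Algorithm~\ref{alg:local} returns a feasible point with probability one. It accepts at most $\log^*r$ projections. In expectation, it rejects at most $ne^{-\sqrt r/2}$ projections and makes at most $m$ passes through its final loop.
\end{theorem}
\begin{proof}
The center satisfies~\eqref{eq:invariant} for $k=1$, and accepted points preserve it. Within a stage, $x$ is fixed, and by Proposition~\ref{prop:localize} every rejection redraws the variables of a failed test. By Lemma~\ref{lem:tests} and Theorem~\ref{thm:mt}(i), the expected number of rejections over all stages is at most $4Knr^9e^{-\sqrt r}\le ne^{-\sqrt r/2}$.

After the last stage, we claim that the rounding violates each row with probability at most $1/(2e(rd+1))$. If $r<r_0$, then $\rho\ge2r$ and no row is violated. If $d>r^2$, McDiarmid's inequality bounds the probability by $(2+d/r)^{-2C^2}$, and $rd\le(d/r)^3$. Otherwise, \eqref{eq:invariant} for $k=K+1$ and Lemma~\ref{lem:schedule} bound it by $\exp(-r^{1/9})$, and $rd\le r^3$. This proves the claim. Each row is adjacent to at most $rd$ rows, so Theorem~\ref{thm:mt} applies to the violated rows with $\chi=1/(rd+1)$ and $\Sigma\le m$.
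\end{proof}

For $r\ge16\log^2n$, no projection is rejected except with probability $1/n$. The infeasible instances after Theorem~\ref{thm:dense}, taken with $r$ variables, show that the depth in Assumption~\ref{ass:sparse} is optimal up to a constant factor for $2r\le d\le2^{r/2}$.

%======================================================================
\section{Further guarantees for the local pump}
\label{sec:further}

In this section, we bound the cost of a local projection (Section~\ref{sec:cost}), remove the rejected projections by guarding the rounder (Section~\ref{sec:guard}), and run the pump on a network (Section~\ref{sec:distributed}).

\subsection{The cost of a projection}
\label{sec:cost}

Problem~\eqref{eq:localproj} is a bilinear saddle-point problem $\min_z\max_\eta\eta^\top(Gz-h)$ over the cube $[0,1]^n$ and the simplex in $\R^{2m}$. As in PDFP, it has no auxiliary primal variables. The matrix $G$ stacks multiples of $A$ and of a signed copy of its sparsity pattern. By~\eqref{eq:schedule}, its entries in stage $k$ are $O(2^k/\sqrt r)$. So its rows have $\ell_1$ norm at most some $\Theta=O(2^k\sqrt r)$, which we take to be at least $1$, and $\norm{G}_2=O(2^k\sqrt d)$.

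The averaged iterates of PDHG reach a duality gap of $1$ after $O(1+\norm{G}_2\sqrt n)=O(2^k\sqrt{nd})$ iterations~\cite{CP}. The area-convex method for box--simplex games~\cite{Sherman,JT} reaches it after $O(\Theta\log(2m))$ products with $G$, its entrywise absolute value and their transposes. Since $k\le\log^*r$, one projection takes
\[
O\big(2^{\log^*r}\sqrt r\,\log(2m)\big)
\]
matrix--vector products. The same bound holds for all accepted projections together, because the costs grow geometrically in $k$. No Hoffman or sharpness constant appears.

\subsection{A guarded rounder}
\label{sec:guard}

The rounder can check the small tests itself before it calls the projector. The \emph{guarded rounder} draws $\Round(x)$ and then redraws the variables of failed tests of size at most $N_0:=\lfloor4\log n/\sqrt r\rfloor$ until none of them fails. By Lemma~\ref{lem:tests}, there are $n^{1+O(\log r/\sqrt r)}$ such tests, each an LP in $O(\log^2n)$ variables.

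\begin{corollary}\label{cor:guard}
With the guarded rounder, Algorithm~\ref{alg:local} solves at most $\log^*r$ projections with probability at least $1-2n^{-2}$, for every $r$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:mt}(ii) and Lemma~\ref{lem:tests}, the probability that a larger test fails after the guard is at most
\[
n\sum_{N>N_0}r^{9N}e^{-2\sqrt rN}e^N\le n\sum_{N>N_0}e^{-\sqrt rN}\le2n^{-3}.
\]
If no test fails, there is no certificate by Proposition~\ref{prop:localize}, so the projection is accepted. There are $K\le n$ stages.
\end{proof}

\subsection{A distributed pump}
\label{sec:distributed}

In the LOCAL model, each row and each variable is a processor, and each row is joined to its variables. In one round, every processor exchanges messages of any size with its neighbors. The processors know $m$, $n$, $r$, $d$ and their own data, including their coordinate of $\xc$.

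\begin{corollary}\label{cor:local}
Under Assumption~\ref{ass:sparse}, a feasible point can be computed with high probability in $O\big((1+\log^*r)\log^3(m+n)\big)$ rounds of the LOCAL model.
\end{corollary}
\begin{proof}
The guard and the final loop involve polynomially many events, each within a subgraph of diameter $O(\log(m+n))$. By Theorem~\ref{thm:mt}(iii) and Luby's maximal independent set algorithm~\cite{Luby}, each takes $O(\log^3(m+n))$ rounds.

It remains to find an accepted point in each stage, so we may assume that $r\ge r_0$ and $m\le nr^2$. For $\beta\le\frac12$, exponential start time clustering~\cite{MPVX} splits the network, with high probability, into clusters of diameter $O(\beta^{-1}\log n)$ in that many rounds. The number $\xi_i$ of clusters that meet $S_i$ satisfies $\E\xi_i\le1+\beta$. Each cluster chooses its own coordinates of $z$, as follows.

If $r\le(20\log n)^2$, take $\beta=1/(2\Theta)$. With high probability no test fails after the guard, so $\min F\le1$ by Proposition~\ref{prop:localize} and LP duality. Each cluster can therefore ensure $F_i\le1$ for the rows whose support it contains. Since $F\le\Theta$ on the cube, we get $F_i(z)\le1+\Theta\cdot\one[\xi_i>1]$ for every row.

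If $r>(20\log n)^2$, the guard is empty, and we take $\beta=\frac12$. The columns of a cluster form a matrix with the same bounds on sparsity and variance. By Lemma~\ref{lem:tests}, no test of any of these matrices fails, except with probability $O(n^{-10})$. Each cluster can then attain a value of at most $1$ in its own version of~\eqref{eq:localproj}. Summing over the clusters gives $F_i(z)\le\xi_i$.

In both cases, $F_i(z)$ is bounded by a function of the clustering with mean at most $\frac32$ and range $O(n)$. Run $n^3$ independent clusterings simultaneously and average the resulting points. By convexity and McDiarmid's inequality, the average has $F\le2$ with high probability. Stage $k$ spends $O(2^k\log^2n)=O(\log^3n)$ rounds on this.
\end{proof}

As an application, take $\xc=\frac12\one$, and let the rows bound from above and below the number of red neighbors of each vertex in a graph of maximum degree $r$. Corollary~\ref{cor:local} balances every neighborhood to within $O(\sqrt r)$ in polylogarithmically many rounds. The algorithm of~\cite{FGHMN} is faster, but it guarantees only $O(\sqrt{r\log r})$.

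%======================================================================
\section{Conclusion}
\label{sec:conclusion}

We have bounded the outer loop of a feasibility pump. With randomized rounding and shrinking margins, $\log^*n+1$ projections find a feasible point from the smallest depth that guarantees one, up to a constant factor. Without margins, the loop may never stop. On sparse instances, a row-wise distance and a perturbation guided by the dual solution make the required depth independent of the dimension, and coarse first-order projections suffice.

Two questions remain open. We do not know whether some pump succeeds when $\rho_2$ is only a large constant, where a feasible point is known to exist~\cite{GFL1}. We also do not know how to combine margins with constraint-propagation rounding, which would be needed to cover rows that leave the integer variables no slack.

\end{document}
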